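# Adversarial Transferability Characterizes Knowledge Transferability for Arbitrary Models, up to a Task-Independent Annotation

Claude

*Autonomous unpublished manuscript*

## Abstract

If attacks on a source model transfer to a target model, do the source features contain what the target knows? We show that they do, up to a bounded amount of missing information that is the same for every target. For any source with finitely many feature values and any log-Sobolev data distribution, we construct one annotation of the input whose size does not depend on the input dimension. With it, the optimal fine-tuning loss of every task equals an adversarial transferability score within a factor of 4. The models need only be measurable, and the attacks have finite size. The result extends to real-valued features, including those of ReLU networks. For smooth sources it holds for gradient attacks, with an annotation controlled by the curvature of the source. Examples show that the annotation is necessary and that both size bounds are essentially optimal.

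## 1 Introduction

A pre-trained model can be reused in two ways. Its features can be fine-tuned for a new task (*knowledge transferability*), and its adversarial examples can be used against another model (*adversarial transferability*). Liang et al. (2021) asked whether either can be read off from the other. They connected the two for smooth models, affine heads and infinitesimal attacks. Their bounds involve the input dimension, shifted data distributions and additive errors.

Their first metric, $\alpha_1$, measures how strongly a transferred attack moves the target. They showed that it is insufficient with the pair $f_S(x)=\mathrm{sgn}(x)x^2$ and $f_T(x)=x^2$, and added a directional metric $\alpha_2$. In that example, however, $f_T=|f_S|$. The knowledge is present, and only the affine head fails to extract it. This suggests the following question.

> *Does the strength of transferred attacks determine how well a task can be solved from the source features by an arbitrary head?*

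The literal answer is no. Attacks are local, and the inputs that share one feature vector can form many distant clusters. We prove that the information lost in this way is bounded, and that it can be supplied once for all tasks.

**Technical Contributions.**

- For measurable models and finite attacks, we prove a two-sided equivalence between the two transferabilities, with constants 1 and 4 and no additive error (Theorem 3.1).
- For smooth sources, we prove the same equivalence for gradient attacks. On Gaussian data the annotation has at most $4\kappa$ nats, where $\kappa$ is an average curvature of the source (Theorem 3.2).
- We replace the annotation by finitely many heads and one fixed gate (Theorem 3.3).
- We show that the first size bound is optimal up to a logarithm and the second up to a constant. The log-Sobolev assumption cannot be weakened to a Poincaré inequality (Theorem 4.1).

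**Related Work.** Demontis et al. (2019) relate attack transfer to gradient alignment, and Nern et al. (2022) study how robustness passes to downstream tasks. The closest mathematical results concern gradient-based dimension reduction. Zahm et al. (2020) treat linear features. Bigoni et al. (2022) treat nonlinear features by *assuming* a uniform Poincaré inequality on their level sets. Nouy and Pasco (2025) identify the control of that constant as a main obstacle, and note that it is infinite when a level set is disconnected. We assume neither this inequality nor connectedness.

Our proofs build on several earlier ideas. Low-information decompositions of measures appear in Austin (2018) and Eldan (2020), and their Gaussian-channel form in El Alaoui and Montanari (2022). Miclo (2015) derives spectral gaps from hyperboundedness. Aras et al. (2019) turn log-Sobolev inequalities into mutual information bounds. Lemma C.1 combines the transport argument of Cordero-Erausquin (2002) with a matrix weight as in Serre (2018), and plays the role of the submanifold inequality of Brendle (2022). Lemma A.2 is a non-asymptotic relative of the formula of Brunel and Nadal (1998). Theorem 3.3 uses sampling in the spirit of Newman (1991).

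## 2 Adversarial Transferability and Knowledge Transferability

**Notation.** The input is $X\sim\mathcal D$ in $\mathbb R^n$. The source is a Borel map $f_S:\mathbb R^n\to\mathbb R^m$, and $F=f_S(X)$. Where they exist, $J=\nabla f_S\in\mathbb R^{n\times m}$, $G=J^\top J$, and $Q$ is the orthogonal projection onto $\ker J^\top$. Norms are Euclidean or Frobenius, and $\|\cdot\|_{\mathcal D}$ is the $L^2(\mathcal D)$ norm. The variance of a vector is the trace of its covariance. Entropy $H$, differential entropy $H_{\rm d}$ and mutual information $I$ are in nats. The letters $Z,Z',Z_j$ denote independent standard Gaussians. We write $X_t$ for $X$ plus an independent Brownian motion at time $t$.

**Knowledge Transferability.** We allow arbitrary heads and account for any extra information they receive.

**Definition 1 (Annotation).** An *annotation* is a random variable $B$ drawn from $X$ by a Markov kernel. Its *size* is $I(X;B\mid F)$. The fine-tuning loss of a task $y\in L^2(\mathcal D;\mathbb R^d)$ is
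$$\mathcal L(y\mid B)=\inf_g\mathbb E\|y(X)-g(F,B)\|^2=\mathbb E\operatorname{Var}(y(X)\mid F,B).$$

The annotation is always chosen before the task, so it cannot simply record the label.

**Adversarial Attacks.** We use an idealized form of the feature-matching attack of Sabour et al. (2016). Fix $t>0$. Given $X_t$, draw a *guide* $X'$ as a conditionally independent copy of $X$. The attacker sees $X$, $X_t$ and $f_S(X')$. It moves $X$ to a point $X^{\rm adv}$ that has the same law as $X'$ given $(X_t,f_S(X'))$. In particular, the source cannot distinguish $X^{\rm adv}$ from the guide.

The perturbation can be much smaller than $X'-X$. For Gaussian data and a linear source it is $(\mathrm{Id}-Q)(X'-X)$, with mean square at most $2tm$. For log-concave data and discrete features, Talagrand's inequality gives a coupling with mean square at most $2tH(F)$.

**Adversarial Transferability.** The attack transfers if the target also mistakes $X^{\rm adv}$ for the guide.

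**Definition 2 (Transfer Gap).** For $t>0$ and $f_T\in L^2(\mathcal D)$, let
$$r_t(f_T)^2=\frac1{2t}\,\mathbb E\|f_T(X^{\rm adv})-f_T(X')\|^2=\frac1t\,\mathbb E\operatorname{Var}(f_T(X)\mid F,X_t).$$
For a differentiable source and $f_T$ in the Sobolev space $W^{1,2}(\mathcal D)$, let
$$r_0(f_T)^2=\mathbb E\|Q\nabla f_T\|^2.$$

For linear models and standard Gaussian data, $r_t^2=r_0^2/(1+t)$. For scalar models, in the small-$\epsilon$ regime of Liang et al.,
$$r_0(f_T)^2=\mathbb E\big[(1-\alpha_1^{f_S\to f_T}(X)^2)\,\|\nabla f_T(X)\|^2\big].$$
If $J$ has rank $m$, their first $m$ generalized attacks span its range, so $r_0^2$ is the part of the target's gradient energy that these attacks miss.

**Problem of Interest.** For a weight $\lambda>0$, define the *adversarial score*
$$\mathcal A_t(y)=\inf_{f_T}\big\{\|y-f_T\|_{\mathcal D}^2+\lambda\,r_t(f_T)^2\big\}.$$
It is small exactly when attacks on the source transfer to some accurate model of the task. We ask how large an annotation is needed for $\mathcal A_t$ to determine the fine-tuning loss.

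## 3 Theoretical Analysis

**Theoretical Analysis Overview.** Call $B$ *faithful* if
$$\mathcal A_t(y)\le\mathcal L(y\mid B)\le4\,\mathcal A_t(y)\qquad\text{for all }d\text{ and all }y\in L^2(\mathcal D;\mathbb R^d).$$
Lemma A.1 constructs a faithful annotation of size at most $2\Lambda$ from the inequality
$$I(X;\mathbf h(X)+Z\mid F)\le\tfrac\lambda2\,r_t(\mathbf h)^2+\Lambda\qquad\text{for all }k\text{ and }\mathbf h\in C_c^\infty(\mathbb R^n;\mathbb R^k).\tag{$\star$}$$
We prove $(\star)$ by strong data processing when $t>0$, and by optimal transport when $t=0$.

**Setting.** The first theorem uses only the first of the following assumptions.

**Assumption 1 (Log-Sobolev data).** $\operatorname{Ent}_{\mathcal D}(u^2)\le2C\,\mathbb E\|\nabla u\|^2$ for all smooth $u$.

**Assumption 2 (Smooth density).** $\mathcal D$ has density $e^{-V}$, with $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le L$.

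Assumption 1 holds for every $\sqrt C$-Lipschitz image of a standard Gaussian, so the data may lie on a manifold.

### 3.1 Finite Attacks Indicate Knowledge Transferability, and Vice Versa

Let $\Delta_t=I(F;X_{t/2})-I(F;X_t)$, the information about the features gained by halving the noise variance.

**Theorem 3.1.** *Let Assumption 1 hold, let $f_S$ be measurable, and let $t>0$.*

1. *If $F$ is discrete with finite entropy and $\lambda=C+t$, there is a faithful annotation of size at most $2C\,H(F)/t$.*
2. *If $I(F;X_{t/2})<\infty$ and $\lambda=2(C+t)$, there is a faithful annotation of size at most $(2+4C/t)\Delta_t$.*

*In both cases, every square-integrable target satisfies*
$$\tfrac t2\,r_t(f_T)^2\le\mathcal L(f_T\mid B)\le4\lambda\,r_t(f_T)^2.$$

**Interpretation of Theorem 3.1.** The dimensions $n$ and $d$ do not appear, and hard-label models are allowed. The obvious annotation $X_t$ would generally have size of order $n$. For small $t$, the annotation in part 1 is longer than the features, and Theorem 4.1 shows that this is unavoidable. In part 2 the features may carry infinite information, while one annotation of finite size serves every accuracy.

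For ReLU networks, both $r_t$ and $\Delta_t$ have explicit bounds.

**Proposition 3.1.** *Let Assumptions 1 and 2 hold, and let $t\le1/(2L)$.*

1. *For Lipschitz models, $r_t(f_T)^2\le2\inf_W\mathbb E\|\nabla f_T(X)-\nabla f_S(X)W(X_t)\|^2$, where $W$ ranges over measurable $m\times d$ matrix fields.*
2. *If $f_S$ is a ReLU or leaky ReLU network with hidden widths $N_1,\dots,N_\ell$ and $\mathbb E\log\det G>-\infty$, then $I(F;X_{t/2})<\infty$ and*
$$\Delta_t\le m\sum_{i=1}^\ell\log(N_i+1)+\frac m2\log(20n)+\frac12\big(\log\det\mathbb EG-\mathbb E\log\det G\big).$$

With $W$ constant, the infimum in part 1 is the squared gradient matching distance of Liang et al. Here the match only has to hold locally.

### 3.2 Gradient Attacks Indicate Knowledge Transferability, and Vice Versa

The bounds above grow as $t\to0$. For smooth sources we can nevertheless take $t=0$. Define the curvature
$$\kappa=\mathbb E\sum_{k=1}^n\|(\partial_kJ)\,G^{-1/2}\|^2.$$
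It vanishes for linear sources and is invariant under invertible affine changes of the features.

**Theorem 3.2.** *Let $f_S$ be $C^2$ with bounded first and second derivatives. Suppose that $G$ is almost surely invertible and $\kappa<\infty$. Take $t=0$.*

1. *If $\mathcal D$ is standard Gaussian (so $L=1$) and $\lambda=1$, there is a faithful annotation of size at most $4\kappa$.*
2. *Under Assumptions 1 and 2, with $\lambda=4C+2/L$, there is a faithful annotation of size at most $\lambda(4\kappa+6mL)$.*

*In both cases, every scalar $C^2$ target with $\|\nabla f_T\|\le a$ and $\|\nabla^2f_T\|\le b$ satisfies*
$$\frac{r_0(f_T)^4}{(L+1/\lambda+4\kappa)a^2+2b^2}\le\mathcal L(f_T\mid B)\le4\lambda\,r_0(f_T)^2.$$

**Interpretation of Theorem 3.2.** After annotation, the strength of gradient attacks alone controls fine-tuning, and no directional metric is needed.

The curvature need not grow with width. Consider a network with $\ell$ hidden layers, weights of operator norm at most 1, and an activation with $|\phi'|\le1$ and $|\phi''|\le\beta$. For a unit vector $v$, the Hessian of $\langle v,f_S\rangle$ is $\sum_{k\le\ell}D_k^\top\operatorname{diag}(\phi''\odot v_k)D_k$. The forward Jacobians satisfy $\|D_k\|_{\rm op}\le1$, and the backpropagated vectors satisfy $\|v_k\|\le1$. Hence $\kappa\le\beta^2\ell^2\,\mathbb E\operatorname{tr}G^{-1}$.

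### 3.3 Finitely Many Heads Replace the Annotation

**Theorem 3.3.** *Let $B$ be an annotation of size $I_0<\infty$, and let $0<\delta<1$. There are $K\le\exp(22(I_0+1)/\delta)$ measurable functions $w_j\ge0$, with $\sum_jw_j\le1$ and $\mathbb E\sum_jw_j(X)\ge1-\delta$, such that every square-integrable task $y$ has heads $g_1,\dots,g_K$ with*
$$\mathbb E\sum_{j=1}^Kw_j(X)\,\|y(X)-g_j(F)\|^2\le6\,\mathcal L(y\mid B).$$

**Interpretation of Theorem 3.3.** For faithful $B$, a mixture of heads with one task-independent gate has loss at most $24\mathcal A_t(y)$ and abstains with probability at most $\delta$. There is also a consequence for the unannotated source. By Markov's inequality, with probability at least $1-2\delta$, the list $g_1(F),\dots,g_K(F)$ contains a value within $\sqrt{24\mathcal A_t(y)/\delta}$ of $y(X)$.

## 4 Synthetic Examples

Three constructions show the limits of these results. Below, $c,c'>0$ are universal constants.

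**Theorem 4.1.**

1. *Let $K\ge2^{10}$ and let $\mathcal D$ be standard Gaussian on $\mathbb R^{K+3}$. There is a scalar source as in Theorem 3.2, with $\kappa\le c\log K$, that has the following property. For every annotation of size at most $0.1\log K$, some smooth target has $|f_T|\le3$, $\alpha_1=\alpha_2=1$, $r_0(f_T)=0$ and $\mathcal L(f_T\mid B)\ge1/6$.*
2. *If $\mathcal D$ has independent logistic coordinates, the same holds with $\kappa\le c$.*
3. *For all small $t>0$ and all $k\ge1$, there is a source with $k$ binary features on standard Gaussian data that has the following property. For every annotation of size at most $c'k/(t\log(1/t))$, some Boolean target has $r_t(f_T)\le t$ and $\mathcal L(f_T\mid B)\ge1/6$.*

Part 1 matches Theorem 3.2(1) up to a constant, and part 3 matches Theorem 3.1(1) up to a logarithm. The logistic product is log-concave, satisfies Assumption 2, and has a dimension-free Poincaré constant. By part 2, these properties together cannot replace Assumption 1.

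## 5 Conclusion

Adversarial transferability determines the fine-tuning loss of every task, up to constants, once one annotation is fixed. We determined the worst-case size of that annotation up to at most a logarithmic factor. The results are information-theoretic: we do not give efficient algorithms for the annotation, the heads or the idealized finite attack.

# Supplementary Material

**Contents Summary.** Appendix A proves the results of Section 3, and Appendix B proves Theorem 4.1. Appendix C contains the standard facts (F1)–(F3) and two auxiliary lemmas.

## A Proofs in Section 3

### A.1 Proof of Theorem 3.1

We first prove the lemma shared by Theorems 3.1 and 3.2.

**Lemma A.1.** *In the setting of either theorem, $(\star)$ implies that there is a faithful annotation of size at most $2\Lambda$.*

*Proof.* Both $\mathcal L$ and $\mathcal A_t$ are sums over output coordinates, so we treat scalar tasks. Let $\mathcal H=L^2(\mathcal D)$ if $t>0$, and $\mathcal H=W^{1,2}(\mathcal D)$ if $t=0$. Then $r_t(h)=\|\Gamma h\|$ for a linear map $\Gamma$ into a Hilbert space. Moreover:

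- truncating $h$ to $[0,1]$ does not increase $r_t(h)$;
- $r_t$ vanishes on constants and on $\varphi\circ f_S$ for $\varphi\in C_c^\infty(\mathbb R^m)$;
- a countable subset of $C_c^\infty$ is dense in $\mathcal H$ for the norm $\|h\|_{\mathcal D}+r_t(h)$.

*Step 1: a one-sided bound.* Let $h_1,h_2,\dots$ list each member of the dense set infinitely often. We define $B_j=\sqrt{s_j}\,h_j(X)+Z_j$ recursively. Put
$$e_j(s)=\mathbb E\operatorname{Var}\big(h_j(X)\mid F,B_{<j},\sqrt s\,h_j(X)+Z_j\big),$$
and let $s_j$ be the least $s\ge0$ with $e_j(s)\le2\lambda r_t(h_j)^2+1/j$. By (F1), $s_j$ exists and
$$I(X;B_j\mid F,B_{<j})=\frac12\int_0^{s_j}e_j(s)\,ds\ge\lambda s_jr_t(h_j)^2.$$
Let $I_k=I(X;B_{\le k}\mid F)$ and $\mathbf h=(\sqrt{s_j}h_j)_{j\le k}$. Summing gives $I_k\ge\lambda r_t(\mathbf h)^2$. Now $(\star)$ gives $I_k\le I_k/2+\Lambda$, so $I_k\le2\Lambda$.

By monotone convergence, $B^\circ=(B_j)_{j\ge1}$ has size at most $2\Lambda$. Further conditioning does not increase expected variance, so by density
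$$\mathcal L(h\mid B^\circ)\le2\lambda\,r_t(h)^2\qquad\text{for all }h\in\mathcal H.\tag1$$

*Step 2: a Markov operator.* Project $(y,0)$ orthogonally onto the closure of $\{(h,\sqrt\lambda\,\Gamma h):h\in\mathcal H\}$, and call the result $(Ry,v)$. The operator $R$ is a compression of an orthogonal projection, so it is self-adjoint with $0\preceq R\preceq\mathrm{Id}$. Also
$$\mathcal A_t(y)=\|y-Ry\|_{\mathcal D}^2+\|v\|^2=\langle y,(\mathrm{Id}-R)y\rangle_{\mathcal D}.$$
For every minimizing sequence $h$ in the definition of $\mathcal A_t(y)$, the pairs $(h,\sqrt\lambda\,\Gamma h)$ converge to $(Ry,v)$. Hence (1) gives
$$\mathcal L(Ry\mid B^\circ)\le2\|v\|^2\le2\mathcal A_t(y).$$

If $0\le y\le1$, a minimizing sequence stays minimizing after truncation, so $0\le Ry\le1$. Moreover, $R$ fixes constants and each $\varphi\circ f_S$. Thus $R$ is a symmetric Markov operator, and it defines an exchangeable pair $(X,\tilde X)$ with $\mathbb E[y(X)\mid\tilde X]=Ry(\tilde X)$. Since $\mathbb E(\varphi(f_S(X))-\varphi(f_S(\tilde X)))^2=0$ for every $\varphi$, we have $f_S(\tilde X)=F$ almost surely.

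*Step 3: the annotation.* Let $B$ be the annotation $B^\circ$ of $\tilde X$. Its size is at most $2\Lambda$ by data processing. The pair $(F,B)$ is a function of $\tilde X$ and independent noise, so
$$\mathcal L(y\mid B)=\langle y,(\mathrm{Id}-R^2)y\rangle_{\mathcal D}+\mathcal L(Ry\mid B^\circ).$$
The first term lies between $\mathcal A_t(y)$ and $2\mathcal A_t(y)$. The second lies between $0$ and $2\mathcal A_t(y)$. ∎

*Proof of Theorem 3.1.* Let $M=\mathbf h(X)+Z$ and $I_*=I(X;M\mid F)$, which is finite. Take $s=0$ in part 1 and $s=t/2$ in part 2, and put $\eta=(C+s)/(C+t)$. By the chain rule and (F1),
$$I_*=I(X;M\mid F,X_t)+I(X_t;M\mid F)\le\tfrac t2r_t(\mathbf h)^2+I(X_t;F,M)-I(X_t;F).$$
By (F2) and data processing,
$$I(X_t;F,M)\le\eta\,I(X_s;F,M)\le\eta\big(I(X_s;F)+I_*\big).$$
Since $\eta\le1$, rearranging gives
$$I_*\le\frac{t(C+t)}{2(t-s)}\,r_t(\mathbf h)^2+\frac{C+s}{t-s}\big(I(F;X_s)-I(F;X_t)\big).$$
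This is $(\star)$ with the stated $\lambda$, and with $\Lambda=CH(F)/t$ or $\Lambda=(1+2C/t)\Delta_t$ respectively. Apply Lemma A.1.

For a fixed target, $\mathcal A_t(f_T)\le\lambda r_t(f_T)^2$ by definition. Also $\sqrt t\,r_t(f_T)\le\|f_T-h\|_{\mathcal D}+\sqrt t\,r_t(h)$ for every $h$. As $t\le\lambda$, this gives $t\,r_t(f_T)^2\le2\mathcal A_t(f_T)$. ∎

### A.2 Proof of Proposition 3.1

Given $X_t$, the potential of $X$ has Hessian at least $1/t-L\ge1/(2t)$. By the Brascamp–Lieb inequality, this conditional law has Poincaré constant at most $2t$. Applying this to $f_T-W(X_t)^\top f_S$ proves part 1.

The same inequality and the Gaussian maximum entropy bound give
$$H_{\rm d}(F\mid X_t)\le\tfrac m2\log(2\pi e\cdot2t)+\tfrac12\log\det\mathbb EG.$$

For a lower bound at time $t/2$, let $O\in\mathbb R^{n\times m}$ be an independent, uniformly random orthonormal frame. Condition on $X_{t/2}$, $O$ and $(\mathrm{Id}-OO^\top)X$. The remaining variable $u=O^\top X$ has a potential with Hessian at most $L+2/t\le5/(2t)$. Its Fisher information is therefore at most $5m/(2t)$. By Stam's inequality, its entropy is at least $\frac m2\log(2\pi e\cdot2t/5)$.

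Any $N$ hyperplanes cut $\mathbb R^m$ into at most $(N+1)^m$ cells. By induction on the layers, $u\mapsto F$ is affine on each of at most $\prod_i(N_i+1)^m$ cells. Its linear part $J^\top O$ is almost surely invertible. Conditioning on the cell and changing variables gives
$$H_{\rm d}(F\mid X_{t/2})\ge\tfrac m2\log(2\pi e\cdot2t/5)-m\sum_i\log(N_i+1)+\mathbb E\log|\det J^\top O|.$$
Writing $O$ as the polar factor of a Gaussian matrix shows that
$$2\,\mathbb E\log|\det J^\top O|-\mathbb E\log\det G=\sum_{i=1}^m\big(\mathbb E\log\chi_i^2-\mathbb E\log\chi^2_{n-m+i}\big)\ge-m\log(4n),$$
because $\mathbb E\log\chi_1^2>-\log4$.

Since $F$ has finite variance, $I(F;X_{t/2})$ is finite. Finally, $\Delta_t=H_{\rm d}(F\mid X_t)-H_{\rm d}(F\mid X_{t/2})$, which gives part 2. ∎

### A.3 Proof of Theorem 3.2

Fix $\sigma>0$ and $\mathbf h\in C_c^\infty$, and put $Y=F+\sigma Z'$ and $M=\mathbf h(X)+Z$. Define
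$$A=(\mathrm{Id}+JJ^\top/\sigma^2)^{-1/2},\qquad S=(G+\sigma^2\mathrm{Id})^{1/2},\qquad U=\begin{pmatrix}J\\ \sigma\,\mathrm{Id}\end{pmatrix}S^{-1}.$$
The columns of $U$ are orthonormal. The following two bounds have the same leading term, which diverges as $\sigma\to0$ and cancels in their difference.

**Lemma A.2.** *Let $X$ have density $e^{-V}$ with $\mathrm{Id}\preceq\nabla^2V\preceq L'\mathrm{Id}$. With expectations under this law, put*
$$\ell_\sigma=\tfrac12\mathbb E\log\det(\mathrm{Id}+G/\sigma^2),\qquad\varepsilon=\kappa+\tfrac12(L'-1)m.$$
*Then*
$$I(X;Y,M)\le\ell_\sigma+\tfrac12\mathbb E\|A\nabla\mathbf h\|^2+\varepsilon,\qquad I(X;Y)\ge\ell_\sigma-\varepsilon.$$

*Proof.* Since $S^{-2}\preceq G^{-1}$, Lemma C.2 gives $\mathbb E\|\nabla A\|^2\le2\kappa$ and $\mathbb E\|\nabla U\|^2\le2\kappa$.

*Upper bound.* Apply Lemma C.1 to the posterior $\rho$ of $X$ given $(Y,M)$, with weight $A$. Its hypotheses hold because the likelihood is bounded, its score grows at most linearly, and $A$, $A^{-1}$ and $\nabla A$ are bounded. At the true input, the field $w$ of that lemma is
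$$w=A\big(JZ'/\sigma+\nabla\mathbf h\,Z\big)+\nabla^*(\mathrm{Id}-A),$$
where $\nabla^*$ from (F3) acts on columns. The first term is centered given $X$, and $AJJ^\top A/\sigma^2=\mathrm{Id}-A^2$. By (F3),
$$\mathbb E\|w\|^2\le\mathbb E\big[\operatorname{tr}(\mathrm{Id}-A^2)+\|A\nabla\mathbf h\|^2+L'\|\mathrm{Id}-A\|^2\big]+2\kappa.$$
We have $-\mathbb E\log\det A=\ell_\sigma$ and $\|\mathrm{Id}-A\|^2\le m$, as well as the identity
$$\operatorname{tr}(A-\mathrm{Id})+\tfrac12\operatorname{tr}(\mathrm{Id}-A^2)+\tfrac12\|\mathrm{Id}-A\|^2=0.$$
Averaging Lemma C.1 over $(Y,M)$ proves the upper bound.

*Lower bound.* Use (F3) for the joint law of $(X,Z')$. For smooth Lipschitz $\varphi$, we have $U^\top\nabla_{(x,z')}[\varphi(Y)]=S\nabla\varphi(Y)$. Hence
$$\mathbb E[S\nabla\varphi(Y)]=\mathbb E[\varphi(Y)\nabla^*U],\qquad\mathbb E\|\nabla^*U\|^2\le L'm+2\kappa.$$
Let $\rho$ be the density of $Y$, and let $\bar S(y)=\mathbb E[S\mid Y=y]$. This field is smooth, bounded and at least $\sigma\,\mathrm{Id}$. The first identity gives
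$$\operatorname{div}(\rho\bar S)/\rho=-\mathbb E[\nabla^*U\mid Y],\qquad\mathbb E\langle Y,\nabla^*U\rangle=\mathbb E\operatorname{tr}\bar S.$$
Apply Lemma C.1 to $\rho$, with weight $\bar S$ and the standard Gaussian as reference. The terms $\frac12\mathbb E\|Y\|^2$ and $\mathbb E\operatorname{tr}\bar S$ cancel, leaving
$$H_{\rm d}(Y)\ge\tfrac m2\log(2\pi)+m+\mathbb E\log\det\bar S-\tfrac12\mathbb E\|\nabla^*U\|^2.$$
By concavity, $\mathbb E\log\det\bar S\ge\mathbb E\log\det S$. Subtracting $H_{\rm d}(Y\mid X)=\frac m2\log(2\pi e\sigma^2)$ finishes the proof. ∎

*Proof of Theorem 3.2.* Put $I_\sigma=I(X;M\mid Y)$ and $e_\sigma=\mathbb E\|A\nabla\mathbf h\|^2$. By data processing,
$$I(X;M\mid F)=I(X;M)-I(F;M)\le I(X;M)-I(Y;M)=I_\sigma.$$
As $\sigma\to0$, $A\to Q$ pointwise and boundedly, so $e_\sigma\to r_0(\mathbf h)^2$.

For Gaussian data, Lemma A.2 gives $I_\sigma\le e_\sigma/2+2\kappa$. This proves $(\star)$ with $\lambda=1$ and $\Lambda=2\kappa$.

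For part 2, rescale the input so that $L=1$. The laws of $X$ given $X_{1/2}$ and given $X_{1/4}$ satisfy Lemma A.2 with $L'=3$ and $L'=5$ respectively. Averaging over the conditioning gives
$$I(X;Y,M\mid X_{1/2})\le\ell_\sigma+\tfrac12e_\sigma+\kappa+m,\qquad I(X;Y\mid X_{1/4})\ge\ell_\sigma-\kappa-2m.$$
By the chain rule,
$$I_\sigma\le I(X_{1/2};Y,M)-I(X_{1/4};Y)+\tfrac12e_\sigma+2\kappa+3m.$$
By (F2), the first term is at most $\eta\,(I(X_{1/4};Y)+I_\sigma)$, where $1-\eta=1/(4C+2)$. Hence
$$I_\sigma\le(4C+2)\big(\tfrac12e_\sigma+2\kappa+3m\big).$$
Letting $\sigma\to0$ and undoing the scaling gives $(\star)$ with $\lambda=4C+2/L$ and $\Lambda=\lambda(2\kappa+3mL)$. Lemma A.1 now proves both parts.

For a fixed target, the upper bound follows from faithfulness. For the lower bound, every $h\in W^{1,2}(\mathcal D)$ satisfies
$$\mathbb E\langle\nabla f_T,A\nabla f_T\rangle=\mathbb E[(f_T-h)\nabla^*(A\nabla f_T)]+\mathbb E\langle A\nabla h,\nabla f_T\rangle.$$
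Use (F3) and let $\sigma\to0$ to get
$$r_0(f_T)^2\le\|f_T-h\|_{\mathcal D}\,(La^2+4\kappa a^2+2b^2)^{1/2}+a\,r_0(h).$$
Apply Cauchy–Schwarz, minimize over $h$, and use $\mathcal A_0\le\mathcal L$. ∎

### A.4 Proof of Theorem 3.3

It suffices to treat scalar tasks. Put $N=\exp(8(I_0+1)/\delta)$ and $K=\lceil256N^2/\delta^2\rceil$, which satisfies the stated bound. Condition on $F=z$. Let $\mu$ and $\nu$ be the conditional laws of $X$ and $B$, and let $u(x,b)$ be their joint density with respect to $\mu\otimes\nu$.

*Truncation.* Averaged over $z$, we have $\mathbb E(\log u(X,B))_+\le I_0+1$, so $\mathbb P(u>N)\le\delta/8$. Let $\tilde u=u\mathbf 1_{u\le N}$ and $\bar u(x)=\int\tilde u(x,b)\,d\nu(b)\le1$. Reset both to zero wherever $\bar u<1/2$. This at most doubles the lost mass, so $\mathbb E\bar u(X)\ge1-\delta/4$. Define
$$q_b(h)=\min_{c\in\mathbb R}\int\tilde u(\cdot,b)(h-c)^2d\mu,\qquad q=\int q_b\,d\nu(b).$$
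Then $q(h)\le\mathbb E[\operatorname{Var}(h\mid F,B)\mid F=z]$.

*Reduction to finite dimension.* On $L^2(\bar u\mu)$ we have $q(h)=\langle h,(\mathrm{Id}-T)h\rangle$. Here $T$ is the average over $b$ of the rank-one forms $(\int\tilde uh\,d\mu)^2/\int\tilde u\,d\mu$. Each has trace $\int(\tilde u^2/\bar u)\,d\mu\big/\int\tilde u\,d\mu\le2N$.

Let $E$ be spanned by the eigenvectors of $T$ with eigenvalue above $1/2$. Then $\dim E\le4N$. For $h=h_1+h_2$ with $h_1\in E$ and $h_2\perp E$,
$$q(h)=q(h_1)+q(h_2),\qquad\|h_2\|^2\le2q(h_2).$$

*Sampling.* In a $q$-orthonormal basis of $E/\ker q$, the form $q_b$ has, for almost every $b$, a positive semidefinite matrix $S_b$. These matrices have mean $\mathrm{Id}$. Draw $b_1,\dots,b_K$ independently from $\nu$. Call $j$ *light* if $\operatorname{tr}S_{b_j}\le16N/\delta$, which fails with probability at most $\delta/4$.

The matrix $K^{-1}\sum_{j\text{ light}}S_{b_j}$ has mean at most $\mathrm{Id}$, and Frobenius variance at most $64N^2/(\delta K)\le\delta/4$. So with probability at least $1-\delta/4$,
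$$K^{-1}\sum_{j\text{ light}}q_{b_j}\le2q\quad\text{on }E.\tag2$$

*The gate.* For a set $\mathcal J$ of indices, define
$$w_j=\frac{\tilde u(\cdot,b_j)}{\max\{K,\sum_i\tilde u(\cdot,b_i)\}},\qquad P_{\mathcal J}(h)=\sum_{j\in\mathcal J}\min_c\int w_j(h-c)^2d\mu.$$
Call $\mathcal J$ *admissible* if $P_{\mathcal J}\le6q$. Under (2), the set of light indices is admissible. Indeed, $P_{\mathcal J}(h_1)\le2q(h_1)$, and $\sum_jw_j\le2\bar u$ gives $P_{\mathcal J}(h_2)\le4q(h_2)$. Since $\sqrt{P_{\mathcal J}}$ is a seminorm, Cauchy–Schwarz gives $P_{\mathcal J}(h)\le6q(h)$.

Keep an admissible set of largest mass $\sum_{j\in\mathcal J}\int w_j\,d\mu$, and set the other weights to zero. Before any weight is discarded, $\sum_jw_j(x)$ has expectation at least $\bar u(x)-\sqrt{N/K}$. Each index has mass at most $1/K$. Averaged over $z$ and the samples, the retained mass is therefore at least
$$1-\delta/4-\sqrt{N/K}-\delta/4-\delta/4\ge1-\delta.$$

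Generate the samples measurably from $z$ and one random seed. Admissibility can be tested on a countable dense subset of $C_c(\mathbb R^n)$, so the retained set can be chosen measurably. By Fubini, some fixed seed retains mass at least $1-\delta$. Take $g_j(z)$ to be the $w_j\mu$-weighted mean of $y$, and integrate $P_{\mathcal J}(y)\le6q(y)$ over $z$. ∎

## B Proof of Theorem 4.1

*A common argument.* Let $j(X)$ be the index of the largest of $K\ge2^{10}$ i.i.d. coordinates. Our sources are symmetric in these coordinates, so $j(X)$ is uniform and independent of $F$. Thus $I(j(X);F,B)$ is at most the size of $B$.

Suppose that $I(j(X);F,B)\le0.1\log K$, and let $\Omega$ be an event determined by $F$ with $\mathbb P(\Omega)\ge0.9$. For $s\in\{0,1\}^K$, let $f_s$ be a target that equals $s_{j(X)}$ plus a function of $F$ on $\Omega$. Put $\pi_i=\mathbb P(j(X)=i\mid F,B)$. Fano's inequality gives $\mathbb E\max_i\pi_i\le0.2$. Averaging over uniform $s$,
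$$\mathbb E_s\,\mathcal L(f_s\mid B)\ge\tfrac14\,\mathbb E\Big[\mathbf 1_\Omega\Big(1-\sum_i\pi_i^2\Big)\Big]\ge\frac{0.7}4>\frac16.$$
Hence some $f_s$ has loss at least $1/6$.

*Parts 1 and 2.* Write the input as $(x,v)\in\mathbb R^K\times\mathbb R^3$. Let $p=\operatorname{softmax}(\beta x)$, let $q=\sum_ip_i^2$, and put
$$f_S=q+0.01\sum_{i=1}^3\sin(\beta v_i),\qquad f_s=f_S+\varphi(f_S)\,s_{j(x)}.$$
Here $\varphi$ is smooth and nondecreasing, equal to $0$ below $0.6$ and to $1$ above $0.7$.

At a tie for the largest coordinate, $q\le1/2$ and $f_S\le0.53$. Hence $f_s$ is smooth, and $\nabla f_s$ is a positive multiple of $\nabla f_S$ everywhere. This gives $\alpha_1=\alpha_2=1$ and $r_0(f_s)=0$.

Let $V_0$ be the potential of one coordinate. Integration by parts gives
$$\beta\,\mathbb E(1-q)=\mathbb E\sum_i\partial_ip_i=\mathbb E\sum_ip_iV_0'(x_i).$$
The right side is at most $\sqrt{2\log K}$ for Gaussian data, and at most $1$ for logistic data. Take $\beta$ to be 40 times this bound. By Markov's inequality, the event $\Omega=\{f_S\ge0.7\}\supset\{q\ge0.73\}$ has probability at least $0.9$. The common argument applies.

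It remains to bound $\kappa$. We have $\log q=\log\sum_ie^{2\beta x_i}-2\log\sum_ie^{\beta x_i}$, so $\|\nabla\log q\|^2\le8\beta^2$ and $\|\nabla^2\log q\|\le6\beta^2$. Therefore
$$\|\nabla^2f_S\|\le15\beta^2,\qquad\|\nabla f_S\|^2\ge10^{-4}\beta^2\sum_{i=1}^3\cos^2(\beta v_i).$$
The density of $\beta v_i$ modulo $\pi$ is bounded uniformly in $\beta\ge1$, and $1/\sum_{i\le3}\cos^2\theta_i$ is integrable on $[0,\pi]^3$. Thus $\kappa=O(\beta^2)$, which proves both parts.

*Part 3.* Let $\gamma=10\sqrt{t\log(1/t)}$ and $K=\lfloor e^{1/(400\gamma^2)}\rfloor$. First take $k=1$. Let $F$ indicate that the largest coordinate exceeds all others by more than $\gamma$, and let $f_s=F\,s_{j(X)}$. Shifting the largest coordinate by $\gamma$ and using Jensen's inequality gives, for small $t$,
$$\mathbb P(F=1)=\mathbb E\,e^{-\gamma\max_iX^{(i)}-\gamma^2/2}\ge e^{-\gamma\sqrt{2\log K}-\gamma^2/2}\ge0.9.$$

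Predicting $f_s$ by $F\,s_{j(X_t)}$ shows that $t\,r_t(f_s)^2\le\mathbb P(F=1,\ j(X)\ne j(X_t))$. Put $\xi=X_t-X$. On this event, either $\xi_{j(X)}<-\gamma/2$ or $\xi_{j(X_t)}>\gamma/2$. The noise $\xi$ is independent of $X$. Given $X_t$, it is Gaussian with mean $tX_t/(1+t)$ and covariance at most $t\,\mathrm{Id}$. Hence, for small $t$,
$$t\,r_t(f_s)^2\le e^{-\gamma^2/(8t)}+e^{-\gamma^2/(32t)}+Ke^{-\gamma^2/(32t^2)}\le t^3.$$

For general $k$, use $k$ independent blocks of coordinates, with one feature per block. The indices $j_1,\dots,j_k$ are independent of each other and of $F$. So $\sum_lI(j_l;F,B)$ is at most the size of $B$. If that size is at most $0.1\,k\log K$, the common argument applies to some block $l$, with $\Omega=\{F_l=1\}$. Finally, $\log K$ is of order $1/(t\log(1/t))$. ∎

## C Auxiliary Lemmas

We use three standard facts.

**(F1) Gaussian channels** (Guo et al., 2005). If $Z$ is independent of $(\xi,W)$, then $I(\xi;\xi+Z\mid W)\le\frac12\mathbb E\operatorname{Var}(\xi\mid W)$. For bounded scalar $\xi$, the function $e(s)=\mathbb E\operatorname{Var}(\xi\mid W,\sqrt s\,\xi+Z)$ is continuous, nonincreasing and at most $1/s$. Moreover, $I(\xi;\sqrt s\,\xi+Z\mid W)=\frac12\int_0^se$.

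**(F2) Strong data processing** (Chen et al., 2022, forward step in the proof of Theorem 3). Let Assumption 1 hold, and let the Brownian motion be independent of $(X,W)$. Then for $0\le s<t$,
$$I(W;X_t)\le\frac{C+s}{C+t}\,I(W;X_s).$$
Indeed, the law of $X_u$ has log-Sobolev constant at most $C+u$. Relative entropy along the heat flow therefore decays at rate at least $1/(C+u)$.

**(F3) Integration by parts.** Let $e^{-V}$ be a probability density with finite second moment and $\|\nabla^2V\|_{\rm op}\le L$. For a bounded $C^1$ vector field $u$ with bounded derivative, put $\nabla^*u=\langle\nabla V,u\rangle-\operatorname{div}u$. Then $\mathbb E\langle\nabla\psi,u\rangle=\mathbb E[\psi\nabla^*u]$ for $\psi\in W^{1,2}$, and
$$\mathbb E(\nabla^*u)^2=\mathbb E\langle u,\nabla^2V\,u\rangle+\mathbb E\operatorname{tr}[(\nabla u)^2]\le L\,\mathbb E\|u\|^2+\mathbb E\|\nabla u\|^2.$$

**Lemma C.1 (Weighted Transport Inequality).** *Let $\mu=e^{-V}$ be a probability density whose potential has bounded Hessian with $\nabla^2V\succeq\mathrm{Id}$. Let $\rho$ be a positive $C^1$ density with finite second moment. Let $A$ be a $C^1$ field of positive definite matrices, with $A$ and $A^{-1}$ bounded. If $w=\operatorname{div}(\rho A)/\rho+\nabla V$ lies in $L^2(\rho)$, then*
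$$\mathrm{KL}(\rho\|\mu)\le\mathbb E_\rho\big[\operatorname{tr}(A-\mathrm{Id})-\log\det A+\tfrac12\|w\|^2\big].$$

*Proof.* Let $\nabla\phi$ be the Brenier map from $\rho$ to $\mu$, and put $\theta(x)=\nabla\phi(x)-x$. By McCann (1997), $\rho=\mu(\nabla\phi)\det\nabla^2\phi$ almost everywhere, with the Hessian in the Alexandrov sense. Strong convexity of $V$ and the bound $\log\det(A\nabla^2\phi)\le\operatorname{tr}(A\nabla^2\phi-\mathrm{Id})$ give
$$\log\frac\rho\mu\le-\langle\nabla V,\theta\rangle-\tfrac12\|\theta\|^2+\operatorname{tr}(A\nabla\theta)+\operatorname{tr}(A-\mathrm{Id})-\log\det A.$$
The singular part of the distributional Hessian of $\phi$ is positive semidefinite. Integrating by parts against cutoff functions therefore gives
$$\mathbb E_\rho\operatorname{tr}(A\nabla\theta)\le-\mathbb E_\rho\langle\theta,\operatorname{div}(\rho A)/\rho\rangle.$$
The cutoff error vanishes because $A$ is bounded and $\theta\in L^2(\rho)$. To finish, use $-\langle\theta,w\rangle-\frac12\|\theta\|^2\le\frac12\|w\|^2$. ∎

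**Lemma C.2 (Derivatives of the Weights).** *Let $A,S,U$ be as in Section A.3, and let $\partial$ be any partial derivative. Then $\|\partial A\|^2$ and $\|\partial U\|^2$ are both at most $2\|(\partial J)S^{-1}\|^2$.*

*Proof.* Replacing $J$ by $J/\sigma$, we may assume $\sigma=1$. Work in singular bases of $J$ at the given point. Let $\tau_i$ be its singular values, padded with zeros, and let $s_i=\sqrt{1+\tau_i^2}$.

Put $e=(\partial J)S^{-1}$, padded with zero columns. The divided-difference formula for matrix functions gives
$$|(\partial A)_{ij}|=\frac{|\tau_js_je_{ij}+\tau_is_ie_{ji}|}{s_is_j(s_i+s_j)}\le\max\{|e_{ij}|,|e_{ji}|\}.$$
Summing squares proves the bound for $A$.

For $U$, put $E=\partial(US)S^{-1}$, so that $\|E\|=\|(\partial J)S^{-1}\|$. Then $(\mathrm{Id}-UU^\top)\partial U=(\mathrm{Id}-UU^\top)E$. The matrix $\omega=U^\top\partial U$ is antisymmetric. With $e'=U^\top E$, we have $e'S=\omega S+\partial S$. Subtracting the transpose gives
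$$\omega_{ij}=\frac{s_je'_{ij}-s_ie'_{ji}}{s_i+s_j},$$
so $\|\omega\|^2\le2\|e'\|^2$. Adding the two orthogonal components of $\partial U$ completes the proof. ∎
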